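\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\subX}{\mathcal{X}_m}
\newcommand{\iprod}[1]{\langle#1\rangle}
\newcommand{\iiprod}[1]{(\!(#1)\!)}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}

\title{A Short Proof of the Universality of Group Convolutional\\
Neural Networks Based on a Single Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

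\begin{abstract}
We give a short proof of both halves of the main theorem of Sonoda, Ishikawa and Ikeda (2022) on depth-2 group convolutional neural networks (GCNNs): the ridgelet \emph{reconstruction formula} and the \emph{$cc$-universality} of finite networks. The existing proofs rest on Fourier analysis of the target or on Schur's lemma, and need further work for each class of targets. In this study, we put a Gaussian convergence factor on both the input and the filter. Two substitutions then show that analysis followed by synthesis is convolution with a dilate of \emph{one kernel}, whose integral is the constant in the formula. Reconstruction pointwise, in $L^2$ and in $\Sch'$ follows from the continuity of translation, and a Riemann sum gives the $cc$-universality. The proof covers tempered activations, real and complex scalars, and arbitrary group representations.
\end{abstract}

\section{Introduction}

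\emph{Group convolutional neural networks (GCNNs)} build the symmetry of images, sets and other structured data into the architecture \cite{Bronstein}. Sonoda, Ishikawa and Ikeda \cite{SII} treated a broad family of depth-2 GCNNs at once by means of the \emph{ridgelet transform} \cite{Murata,Candes,Rubin98}. Their main theorem has two halves. The first says that a continuous network $S$ reproduces an equivariant target $f$ from its ridgelet transform $R[f;\rho]$:
\begin{align}
S[R[f;\rho]]=\iiprod{\sigma,\rho}f, \label{eq:main}
\end{align}
pointwise, in $L^2$ or in $\Sch'$, according to the class of $f$. The second says that finite networks approximate continuous equivariant targets uniformly on compact sets.

Two methods are in use for this formula. The \emph{Fourier slice method} \cite{SII,Slice} is a computation that converges absolutely when the target has an integrable Fourier transform. Other targets require a separate extension theory \cite{Ghosts,Kostadinova}. The \emph{group theoretic method} \cite{Joint,Deep} applies Schur's lemma in $L^2$, once $S\circ R$ is known to be bounded. To reach finite networks, \cite{SII} goes on to smooth the target and to estimate the decay and the Lipschitz constant of its ridgelet transform.

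In this study, we replace all of these arguments by one identity.

\paragraph{The Kernel Identity.}
Let $w$ be the Gaussian, and let $\Phi$ be the fully-connected network whose parameter distribution is $w(a)\overline{\rho(-b)}$. Shifting the biases of this network translates $\Phi$, and rescaling its filters dilates $\Phi$. The ridgelet transform of a scalar function $F$ is, by definition, a superposition of such bias shifts. Therefore the network with parameter distribution $w(\eps a)R[F;\rho](a,b)$ computes
\[
\eps^{-m}\Phi(\cdot/\eps)*F,
\]
where $m$ is the dimension of the input. A Gaussian integral gives $\int\Phi=\iiprod{\sigma,\rho}$, and \eqref{eq:main} is the limit $\eps\to0$.

\paragraph{Challenges and Contributions.}
Inverting a ridgelet transform through an approximate identity is an idea of Murata \cite{Murata} and Rubin \cite{Rubin98,Rubin04}. The difficulty in the setting of \cite{SII} is that the activation and the target may \emph{both} be distributions, so that neither integral need converge. We observe that with a second Gaussian, placed on the input, the integrand becomes a Schwartz function of input, filter and bias jointly. The kernel identity then holds for all tempered activations and targets with no estimate at all. The same observation makes the parameter distribution a Schwartz function, ready to be discretized.

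As a result, the proof needs no Fourier slice theorem, Plancherel theorem, Radon transform, irreducibility or boundedness lemma, and it quotes no ridgelet formula or universality theorem. It is contained in Appendices \ref{sec:pf.lem}--\ref{sec:pf.2}. We make explicit three points that the statements in \cite{SII} leave out: the scalar product must exist, divergent integrals need an interpretation, and degenerate activations such as polynomials must be excluded from the second half. In \S\ref{sec:review} we explain why each is needed.

\section{Notation and Basic Facts}

\paragraph{Notation.}
The field $\KK$ is $\RR$ or $\CC$. We put $k:=\dim_\RR\KK$ and $\omega\cdot t:=\re(\overline\omega t)$. The Fourier transform on $\KK$ is $\rho^\sharp(\omega):=\int\rho(b)e^{-i\omega\cdot b}\dd b$. We write $\Sch$, $\Sch'$ and $C_0$ for Schwartz functions, tempered distributions and continuous functions vanishing at infinity. The pairing of $\Sch'$ with $\Sch$ is written as an integral. On a Euclidean space of real dimension $m$, put
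\[
w(y):=e^{-|y|^2/2},\qquad w_\delta(y):=w(\delta y),\qquad
\Phi_\eps(y):=\eps^{-m}\Phi(y/\eps)\ \text{ for a kernel }\Phi.
\]

\subsection{Tempered Distributions}
We use three textbook facts (see, e.g., \cite{Treves}).
\begin{itemize}
\item[(F1)] $\Sch$ is preserved by polynomial changes of variables with polynomial inverse, and by multiplication by a smooth function whose derivatives of all orders grow at most polynomially. $C_c^\infty$ is dense in $\Sch$, and $w_\delta\phi\to\phi$ in $\Sch$ as $\delta\to0$ for each $\phi\in\Sch$.
\item[(F2)] (Fubini.) If $\phi\in\Sch(\RR^{p+q})$, $V\in\Sch'(\RR^p)$ and $W\in\Sch'(\RR^q)$, then $\int V(s)\phi(s,t)\dd s$ is a Schwartz function of $t$, and the two iterated pairings of $\phi$ with $V$ and $W$ agree.
\item[(F3)] A tempered distribution whose Fourier transform is supported in $\{0\}$ is a polynomial.
\end{itemize}

\subsection{Approximate Identity}
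Let $\Phi\in L^1$ and $c:=\int\Phi$. Let $B$ be $C_0$ or $L^p$ with $1\le p<\infty$. For $F\in B$, $\eps>0$ and $\delta\ge0$, Minkowski's inequality gives
\begin{align}
\|\Phi_\eps*(w_\delta F)-cF\|_B
\le\|\Phi\|_{L^1}\|w_\delta F-F\|_B+\int|\Phi(y)|\,\|F(\cdot-\eps y)-F\|_B\dd y
\longrightarrow0 \label{eq:ai}
\end{align}
as $(\eps,\delta)\to0$. The limit follows from the continuity of translation in $B$ and dominated convergence.

\section{Networks on a Hilbert Space $\calX$}

We recall the setting of \cite{SII}. Let $\calX$ be a Hilbert space over $\KK$, with inner product linear in the first argument. Let $T:G\to GL(\calX)$ be a representation of a group $G$ with identity $e$. For a topological group, the action $G\times\calX\to\calX$ is assumed continuous. Let $\subX\subset\calX$ be a subspace of real dimension $1\le m<\infty$, with its Lebesgue measure, its Fourier transform $\widehat F(\xi):=\int F(y)e^{-i\re\iprod{y,\xi}}\dd y$, and the orthogonal projection $P:\calX\to\subX$.

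\subsection{Continuous and Finite GCNNs}
\begin{dfn}
The \emph{$(G,T)$-convolution} is $(a*_Tx)(g):=\iprod{T_{g^{-1}}[x],a}$. The \emph{continuous GCNN} with activation $\sigma\in\Sch'(\KK)$ and parameter distribution $\gamma$ is
\[
S[\gamma](x)(g):=\int_{\subX\times\KK}\gamma(a,b)\,\sigma\big((a*_Tx)(g)-b\big)\dd a\dd b.
\]
When $\sigma$ is a function, a \emph{finite GCNN} is a finite sum $\sum_ic_i\,\sigma((a_i*_Tx)(g)-b_i)$ with $(a_i,b_i,c_i)\in\subX\times\KK\times\CC$.
\end{dfn}

For $u\in\subX$, write
\[
S_e[\gamma](u):=S[\gamma](u)(e)=\int_{\subX\times\KK}\gamma(a,\iprod{u,a}-t)\,\sigma(t)\dd a\dd t.
\]
If $\gamma\in\Sch(\subX\times\KK)$, the last expression pairs a fixed tempered distribution with a Schwartz function. By the chain rule, $S_e[\gamma]$ is smooth, and for each $\alpha$ there are an exponent $r$ and a continuous seminorm $p_\alpha$ on $\Sch$ such that
\begin{align}
|\partial^\alpha S_e[\gamma](u)|\le p_\alpha(\gamma)\,(1+|u|)^r. \label{eq:growth}
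\end{align}

\subsection{Equivariance and Reduction to the Identity Element}
For $f:\subX\to\CC^G$, put $F(x):=f(x)(e)$. We call $f$ \emph{equivariant} if
\begin{itemize}
\item[(A1)] $f(PT_g[z])(h)=f(Pz)(g^{-1}h)$ for all $z\in\calX$ and $g,h\in G$.
\end{itemize}
Apply (A1) with $(g^{-1},e)$ in place of $(g,h)$, and note that $\iprod{z,a}=\iprod{Pz,a}$ for $a\in\subX$. For $x\in\subX$ this gives
\begin{align}
f(x)(g)=F(u),\quad (a*_Tx)(g)=\iprod{u,a},\quad S[\gamma](x)(g)=S_e[\gamma](u),
\quad\text{where } u:=PT_{g^{-1}}[x]. \label{eq:reduce}
\end{align}
Thus the target and the network depend on $(x,g)$ only through $u$. This reduction is taken from \cite{SII}.

\section{Main Results}
We fix $\sigma\in\Sch'(\KK)$ and $\rho\in\Sch(\KK)$, state the kernel identity, and then state the two halves of the main theorem.

\subsection{Ridgelet Transform and Scalar Product}
\begin{dfn}
The \emph{ridgelet transform} and the \emph{scalar product} of \cite{SII} are
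\begin{align*}
R[f;\rho](a,b)=R[F;\rho](a,b)&:=\int_{\subX}F(y)\,\overline{\rho(\iprod{y,a}-b)}\dd y,\\
\iiprod{\sigma,\rho}&:=(2\pi)^{m-k}\int_\KK\sigma^\sharp(\omega)\overline{\rho^\sharp(\omega)}\,|\omega|^{-m}\dd\omega.
\end{align*}
\end{dfn}

The scalar product exists as an integral under the first of the following conditions, and as a pairing under the second.
\begin{itemize}
\item[(A0a)] $\mu:=\sigma^\sharp\overline{\rho^\sharp}$ is a function, or more generally a measure, with $\int_\KK|\omega|^{-m}\dd|\mu|(\omega)<\infty$.
\item[(A0b)] $\rho^\sharp$ vanishes to infinite order at the origin.
\end{itemize}
We say that (A0) holds if $\rho$ is of one of these two types, or is a sum of one of each. For a sum, the scalar product is extended additively. Lemma~\ref{lem:kernel} shows that its value does not depend on the splitting.

Like a Fourier integral, $R[F;\rho]$ may diverge for $F\in L^2$ or $F\in\Sch'$. We therefore read the integrals over $y$ and $a$ by Gauss summation.
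\begin{dfn}\label{dfn:sum}
For $F\in\Sch'(\subX)$ and $\eps,\delta>0$, put
\[
\gamma_{\eps,\delta}(a,b):=w_\eps(a)\,R[w_\delta F;\rho](a,b),
\qquad
S[R[f;\rho]]:=\lim_{\delta\to0}\lim_{\eps\to0}S[\gamma_{\eps,\delta}].
\]
\end{dfn}
Appendix~\ref{sec:consistency} checks that the factors can be dropped in the absolutely convergent case.

\subsection{Kernel Identity}
\begin{dfn}
The \emph{kernel} of the pair $(\sigma,\rho)$ is the network
\[
\Phi(y):=\int_{\subX\times\KK}w(a)\,\overline{\rho(-b)}\,\sigma(\iprod{y,a}-b)\dd a\dd b,\qquad y\in\subX.
\]
\end{dfn}

\begin{lem}\label{lem:kernel}
(i) For every $F\in\Sch'(\subX)$ and $\eps,\delta>0$, we have $\gamma_{\eps,\delta}\in\Sch(\subX\times\KK)$ and
\begin{align}
S_e[\gamma_{\eps,\delta}]=\Phi_\eps*(w_\delta F). \label{eq:kernel}
\end{align}
(ii) $\Phi$ is radial. Under (A0), it is integrable and $\int\Phi=\iiprod{\sigma,\rho}$.
\end{lem}
See Appendix~\ref{sec:pf.lem} for the proof.

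\subsection{Reconstruction Formula for Continuous GCNNs}
\begin{thm}[Main Theorem 1/2]\label{thm:1}
Assume (A0) and (A1). Then
\[
S[R[f;\rho]](x)(g)=\iiprod{\sigma,\rho}\,f(x)(g),
\]
where, in the variable $u=PT_{g^{-1}}[x]$, the limits exist and the equality holds
\begin{itemize}
\item[(A2a)] at every continuity point of $F$, if $F,\widehat F\in L^1(\subX)$;
\item[(A2b)] in $L^2$, if $F\in L^2(\subX)$;
\item[(A2c)] in $\Sch'$, if $F\in\Sch'(\subX)$.
\end{itemize}
The same is true uniformly if $F\in C_0(\subX)$, and in $L^p$ if $F\in L^p(\subX)$ with $1\le p<\infty$.
\end{thm}
See Appendix~\ref{sec:pf.1} for the proof. The three labelled cases are those of \cite[Theorem~1]{SII}.

\subsection{$cc$-Universality for Finite GCNNs}
Let $\Delta_\theta[\sigma](t):=\sigma(t+\theta)-\sigma(t)$, and let $\Delta_\theta^n$ be its $n$-th iterate, with $\Delta^0_\theta[\sigma]=\sigma$.

\begin{thm}[Main Theorem 2/2]\label{thm:2}
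Let $G$ be a topological group, and let $\sigma\in\Sch'(\KK)$ be a function. Assume (A3$'$) that, for some $n\ge0$ and $\theta>0$, the difference $\Delta^n_\theta[\sigma]$ is locally bounded, continuous almost everywhere, and not almost everywhere equal to a polynomial on $\KK\cong\RR^k$. Let $f$ satisfy (A1), with $F$ continuous. Then for all compact sets $K\subset\subX$ and $L\subset G$ and every $\eta>0$, there is a finite GCNN $f_\eta$ such that
\[
\sup_{x\in K}\sup_{g\in L}|f(x)(g)-f_\eta(x)(g)|<\eta.
\]
\end{thm}
See Appendix~\ref{sec:pf.2} for the proof. Assumption (A3) of \cite[Theorem~2]{SII} asks that $\Delta^n_\theta[\sigma]$ be bounded and Lipschitz. It implies (A3$'$) whenever this difference is nonconstant. For a constant difference the printed statement can fail (\S\ref{sec:review}).

\section{Examples}
We display the kernel for two activations with $\KK=\RR$, using formula \eqref{eq:Phi} below, and then the kernel identity for typical layers.

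\begin{ex}[Plane wave]
Let $\sigma(t)=e^{it}$ and $\rho^\sharp(1)=1$. Then $\Phi=(2\pi)^{m/2}w$ and $\iiprod{\sigma,\rho}=(2\pi)^m$. Our argument becomes the classical Gauss--Weierstrass proof of Fourier inversion \cite[Chapter~I]{SteinWeiss}, on which it is modelled.
\end{ex}

\begin{ex}[ReLU]
Let $\sigma(t)=\max\{t,0\}$, and let $\rho$ be the $(2j+2)$-th derivative of the standard normal density, where $2j\ge m$. Then $\mu=(-1)^j\omega^{2j}e^{-\omega^2/2}$, so (A0a) holds, and
\[
\Phi(y)=(-1)^j(2j-1)!!\,(2\pi)^{(m-1)/2}\,(1+|y|^2)^{-j-1/2}.
\]
For $m=2j$ this is a multiple of the Poisson kernel. Up to that multiple, the network $S_e[\gamma_{\eps,\delta}]$ is the harmonic extension of $w_\delta F$ at height $\eps$.
\end{ex}

\begin{ex}[Cyclic convolution and Deep Sets]
Let $G$ act on $\calX=\subX=\RR^m$ by permuting coordinates. Since $\Phi$ and $w$ are radial, \eqref{eq:reduce} and \eqref{eq:kernel} give
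\[
S[\gamma_{\eps,\delta}](x)(g)=\int_{\RR^m}\Phi_\eps(x-y)\,w_\delta(y)\,f(y)(g)\dd y.
\]
The GCNN thus smooths every output coordinate of the target with the same kernel.
\end{ex}

\section{Discussion}
\subsection{Related Works}

\paragraph{Approximate Identities.}
The closest earlier argument is that of Murata \cite{Murata}, who inverted his transform with a Gaussian factor in $a$, for integrable activations and targets. The factor $w_\eps$ is his. Rubin \cite{Rubin98,Rubin04} obtained approximate identities from the Radon transform by convolution and backprojection; see \cite{Izuki} for a recent development. Sonoda and Murata \cite{SonodaMurata} extended ridgelet analysis to unbounded activations. Gaussian factors on the input occur in an example of \cite{SII}, and systematically in the infinite-dimensional theory of \cite{Gaussian}. Our contribution is to combine the two factors so that \eqref{eq:kernel} holds for all tempered $\sigma$ and $F$, and to derive the whole theorem from it.

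\paragraph{Fourier Slice Method.}
The proofs in \cite{SII,Slice} transform the bias, rescale the frequency, and invert the Fourier transform of the target. They also explain how to discover $R$, whereas we only verify the formula. For (A2a) under (A0a), taken alone, that computation is as short as ours. Our saving lies in the rest of the theorem. The $L^2$ theory in \cite{Ghosts} constructs weighted Sobolev and graph spaces on which $S$ is bounded. The distribution theory in \cite{Kostadinova} works modulo polynomials, with test functions as activations. Here (A2a), (A2b), (A2c) and the uniform convergence needed for Theorem~\ref{thm:2} all come from \eqref{eq:ai}.

\paragraph{Group Theoretic Method.}
The two substitutions in our proof express the affine symmetry exploited in \cite{Joint,Deep}. Those proofs need the $L^2$-boundedness of $S\circ R$, the irreducibility of a representation of the affine group, and Schur's lemma. They give the $L^2$ case and leave the constant to a separate computation. We apply the symmetry directly to one network, and need none of the three ingredients.

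\paragraph{Finite Networks.}
For continuous $\sigma$, Theorem~\ref{thm:2} also follows from \eqref{eq:reduce} and the universality theorems for real \cite{Leshno,Pinkus} and complex \cite{Voigtlaender} fully-connected networks, which do not require $\sigma$ to be tempered. Their proofs mollify $\sigma$ by Riemann sums, differentiate in the weights to produce monomials, and invoke polynomial density. They do not give Theorem~\ref{thm:1}. Once Lemma~\ref{lem:kernel} is available, the Riemann sum is the only one of these steps that remains.

\subsection{Review of Assumptions}\label{sec:review}

\paragraph{Scalar Product.}
The proof in \cite{SII} assumes that $\widehat F(\omega a)\sigma^\sharp(\omega)\overline{\rho^\sharp(\omega)}$ is integrable in $(a,\omega)$. For $F\ne0$ this implies (A0a), as one sees by integrating in $a$ first. Our proof needs even less: whenever $\Phi\in L^1$, it gives Theorem~\ref{thm:1} with the constant $\int\Phi$. This last condition is necessary for the formula as printed. Indeed, Step~2 of Appendix~\ref{sec:pf.lem}, with the Gaussian integral taken in $y$, shows that
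\[
\int_\KK R[w;\rho](a,b)\,\sigma(-b)\dd b=\Phi(a).
\]
So $\Phi\in L^1$ says exactly that the integral over $a$ in \eqref{eq:main} exists for $F=w$ at $u=0$.

\paragraph{Convergence Factors.}
Some convention such as Definition~\ref{dfn:sum} is unavoidable. For instance, $F(y)=(1+|y|^2)^{-1}$ belongs to $L^2(\RR^3)$, but for a Gaussian $\rho$ the integral $R[F;\rho](a,b)$ is infinite at every $(a,b)$. This $\rho$ satisfies (A0a) when $\sigma=\cos$.

\paragraph{The Variable $u$.}
As in the proof in \cite{SII}, the mode of equality refers to $u$. For fixed $g$ it can equally be read in $x$ whenever $PT_{g^{-1}}$ is invertible on $\subX$. This holds if $\subX$ is $G$-invariant, and it is automatic under (A2a) or (A2b) unless $F=0$ almost everywhere. To see this, note that (A1) makes every vector of the subspace $PT_g[\subX^\perp]$ a period of $F$. Integrability forces this subspace to be zero, so $PT_gPT_{g^{-1}}=P$.

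\paragraph{Activation Function.}
Every polynomial satisfies (A3), yet its networks are polynomials of bounded degree. The indicator function of $\mathbb Q$ satisfies (A3) with $n=\theta=1$, yet its networks are constant almost everywhere. Hence \cite[Theorem~2]{SII} needs a further hypothesis, even for trivial $G$. Its proof begins by replacing $\sigma$ with $\Delta^n_\theta[\sigma]$, so it applies only when this difference is nonconstant. Condition (A3$'$) includes all such $\sigma$. With $n=0$ it also includes every tempered, locally Riemann integrable $\sigma$ that is not almost everywhere a polynomial.

\appendix
\section{Proofs}

\subsection{Lemma~\ref{lem:kernel}}\label{sec:pf.lem}
\begin{proof}
\textbf{Step~1 (Two substitutions).}
Fix $u,y\in\subX$. Replacing $b$ by $b+\iprod{y,a}$, and then $a$ by $a/\eps$, we get
\begin{align}
&\int w(\eps a)\,\overline{\rho(\iprod{y,a}-b)}\,\sigma(\iprod{u,a}-b)\dd a\dd b\notag\\
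&\qquad=\int w(\eps a)\,\overline{\rho(-b)}\,\sigma(\iprod{u-y,a}-b)\dd a\dd b
=\Phi_\eps(u-y). \label{eq:subst}
\end{align}
The function
\[
(y,a,b)\longmapsto w(\delta y)\,w(\eps a)\,\overline{\rho(\iprod{y,a}-b)}
\]
is Schwartz by (F1), since it is a tensor product of Schwartz functions composed with the polynomial involution $(y,a,b)\mapsto(y,a,\iprod{y,a}-b)$. Pair it with $F$ in $y$, and with $\sigma(\iprod{u,a}-b)$ in $(a,b)$. Taking $y$ first gives $\gamma_{\eps,\delta}$, which is Schwartz by (F2), and then $S_e[\gamma_{\eps,\delta}](u)$. Taking $(a,b)$ first gives $\int F(y)w_\delta(y)\Phi_\eps(u-y)\dd y$ by \eqref{eq:subst}. The two results agree by (F2), which proves (i).

\medskip\noindent\textbf{Step~2 (Gaussian integral).}
The definition of $\sigma^\sharp$ and the inversion formula for $\rho$ give
\[
\int_\KK\overline{\rho(-b)}\,\sigma(t-b)\dd b
=(2\pi)^{-k}\int_\KK\sigma^\sharp(\omega)\overline{\rho^\sharp(\omega)}\,e^{i\omega\cdot t}\dd\omega.
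\]
Put $t=\iprod{y,a}$, so that $\omega\cdot t=\re\iprod{\overline\omega y,a}$, and integrate against $w(a)$. The function $w(a)\overline{\rho^\sharp(\omega)}e^{i\omega\cdot\iprod{y,a}}$ is Schwartz in $(a,\omega)$, so by (F2) we may do the Gaussian integral in $a$ first:
\begin{align}
\Phi(y)=(2\pi)^{m/2-k}\int_\KK\sigma^\sharp(\omega)\overline{\rho^\sharp(\omega)}\,e^{-|\omega|^2|y|^2/2}\dd\omega. \label{eq:Phi}
\end{align}
In particular, $\Phi$ is radial.

\medskip\noindent\textbf{Step~3 (Total mass).}
Since $\int e^{-|\omega|^2|y|^2/2}\dd y=(2\pi)^{m/2}|\omega|^{-m}$, integrating \eqref{eq:Phi} over $y$ gives (ii), provided that the two integrations can be exchanged. By additivity in $\rho$, we may treat the two types separately.

Under (A0a), the double integral converges absolutely and the ordinary Fubini theorem applies.

Under (A0b), the function $\overline{\rho^\sharp(\omega)}e^{-|\omega|^2|y|^2/2}$ is Schwartz in $(y,\omega)$, so (F2) applies. Indeed, each of its derivatives is a finite sum of polynomials times $\overline{\partial^\alpha\rho^\sharp(\omega)}e^{-|\omega|^2|y|^2/2}$. Every such term is bounded, whatever the polynomial, because $|y|^je^{-|\omega|^2|y|^2/2}\le C_j|\omega|^{-j}$ and $|\omega|^l\partial^\alpha\rho^\sharp(\omega)$ is bounded for all $l\in\mathbb Z$.
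\end{proof}

\subsection{Theorem~\ref{thm:1}}\label{sec:pf.1}
\begin{proof}
Put $c:=\iiprod{\sigma,\rho}=\int\Phi$. By \eqref{eq:reduce} and Lemma~\ref{lem:kernel}, we must show that $\Phi_\eps*(w_\delta F)\to cF$.

For $F\in C_0$ or $F\in L^p$ this is \eqref{eq:ai}, and the inner limit exists by \eqref{eq:ai} applied to $w_\delta F$. This includes (A2b). It also includes (A2a), because such an $F$ agrees with a function in $C_0$ almost everywhere, and hence at each of its continuity points.

For (A2c), let $\phi\in\Sch(\subX)$. By \eqref{eq:growth} applied to the network $\Phi$, the function $\phi(u)w_\delta(y)\Phi_\eps(u-y)$ is Schwartz in $(u,y)$. Since $\Phi$ is even, (F2) gives
\[
\int\big(\Phi_\eps*(w_\delta F)\big)\,\phi=\int F\,w_\delta\,(\Phi_\eps*\phi).
\]
As $\eps\to0$, each derivative $\partial^\alpha(\Phi_\eps*\phi)=\Phi_\eps*\partial^\alpha\phi$ tends to $c\,\partial^\alpha\phi$ uniformly, by \eqref{eq:ai}. Hence $w_\delta(\Phi_\eps*\phi)\to c\,w_\delta\phi$ in $\Sch$. As $\delta\to0$, we have $w_\delta\phi\to\phi$ in $\Sch$. The iterated limit is therefore $c\int F\phi$.
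\end{proof}

\subsection{Theorem~\ref{thm:2}}\label{sec:pf.2}
\begin{proof}
A finite network with activation $\Delta^n_\theta[\sigma]$ is also a finite network with activation $\sigma$, so we may assume $n=0$. The set $U:=\{PT_{g^{-1}}[x]:x\in K,\ g\in L\}$ is compact. By \eqref{eq:reduce}, it suffices to approximate $F$ uniformly on $U$ by sums $\sum_ic_i\sigma(\iprod{u,a_i}-b_i)$. In this scalar problem we may multiply $F$ by a cutoff equal to $1$ on $U$, and so assume $F\in C_0$.

\medskip\noindent\textbf{Step~1 (Continuous network).}
By (F3), there is $\psi\in C_c^\infty(\KK\setminus\{0\})$ with $\int\sigma^\sharp\psi=(2\pi)^{k-m}$. Define $\rho$ by $\overline{\rho^\sharp}=|\omega|^m\psi$. Then (A0b) holds and $\iiprod{\sigma,\rho}=1$. By Lemma~\ref{lem:kernel} and \eqref{eq:ai}, for small $\eps$ the Schwartz function $\gamma:=\gamma_{\eps,\eps}$ satisfies
\[
\sup_U|S_e[\gamma]-F|<\eta/2.
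\]
By \eqref{eq:growth} and the density of $C_c^\infty$ in $\Sch$, we can keep this inequality and take $\gamma\in C_c^\infty$.

\medskip\noindent\textbf{Step~2 (Riemann sum).}
Let $\osc_s(t)$ be the oscillation of $\sigma$ on the open ball of radius $s$ about $t$. It is lower semicontinuous in $t$, hence measurable. Cover the support of $\gamma$ by finitely many disjoint cubes $Q_i$, so small that $\iprod{u,a}-b$ varies by less than $s$ on each of them, for every $u\in U$. Choose $(a_i,b_i)\in Q_i$ and put $c_i:=\int_{Q_i}\gamma$. Then
\[
\Big|S_e[\gamma](u)-\sum_ic_i\sigma(\iprod{u,a_i}-b_i)\Big|
\le\int|\gamma(a,b)|\osc_s(\iprod{u,a}-b)\dd a\dd b
\le C\int_{|t|\le C}\osc_s(t)\dd t,
\]
with $C$ independent of $s$ and of $u\in U$. Since $\sigma$ is locally bounded and continuous almost everywhere, the right side tends to $0$ as $s\to0$ by dominated convergence. Choose $s$ to make it less than $\eta/2$.
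\end{proof}

\section{Removing the Convergence Factors}\label{sec:consistency}
This appendix is not used in the proofs above. It confirms that Definition~\ref{dfn:sum} agrees with the absolutely convergent integral considered in \cite{SII}, using the convergence bound from that paper.

\begin{prop}
Assume (A0a) and (A2a), fix $u\in\subX$, and put
\[
I_\delta(a):=\int_\KK R[w_\delta F;\rho](a,b)\,\sigma(\iprod{u,a}-b)\dd b.
\]
As $\delta\to0$, the functions $I_\delta$ converge in $L^1(\subX)$ to a function $I$, and the limit in Definition~\ref{dfn:sum} equals $\int I(a)\dd a$. If moreover $|\sigma(t)|\le C(1+|t|)^r$ and $(1+|y|)^rF\in L^1$ for some $r\ge0$, then $I$ equals the absolutely convergent integral $I_0$ almost everywhere.
\end{prop}

\begin{proof}
For $h\in L^1(\subX)$, put $J[h](a):=(2\pi)^{-k}\int h(\omega a)e^{i\omega\cdot\iprod{u,a}}\dd\mu(\omega)$. Tonelli's theorem gives
\[
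\|J[h]\|_{L^1}\le(2\pi)^{-k}\|h\|_{L^1}\int|\omega|^{-m}\dd|\mu|(\omega).
\]
The continuous function $R[w_\delta F;\rho](a,\cdot)*\sigma$ has Fourier transform $\widehat{w_\delta F}(\omega a)\mu$, which is a finite measure for almost every $a$. Hence $I_\delta=J[\widehat{w_\delta F}]$ almost everywhere. The functions $\widehat{w_\delta F}$ are Gaussian mollifications of $\widehat F$, and converge to it in $L^1$. So $I_\delta\to I:=J[\widehat F]$ in $L^1$, and
\[
S_e[\gamma_{\eps,\delta}](u)=\int w_\eps I_\delta\longrightarrow\int I.
\]
The right side is the Fourier expression by which $S[R[f;\rho]]$ is evaluated in \cite{SII}. The last claim follows from dominated convergence in $(y,b)$, because $\int|\rho(\iprod{y,a}-b)\,\sigma(\iprod{u,a}-b)|\dd b\le C_{a,u}(1+|y|)^r$.
\end{proof}

\end{document}
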